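# Equivalence Theorems for RoPE-based Transformer Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotary Position Embedding (RoPE) is the standard way to give a language model access to word order. Chen, Li, Liang, Long, Shi and Song asked whether it makes Transformers more expressive, and placed RoPE-based Transformers in $\mathsf{TC}^0$. Other embeddings obey the same bound, so the bound does not decide the question. We decide it for softmax Transformers of fixed depth and width, without padding, chain of thought or complexity assumptions. The results hold at both logarithmic and polynomial precision, where precision bounds the weights and the inverse of the output margin.

First, RoPE can always be removed. Every RoPE decoder is simulated by a decoder with no position embedding, and every RoPE encoder by an encoder that is given only the integer position. Second, we determine exactly when RoPE loses nothing. RoPE encoders match integer positions if and only if their frequencies satisfy a Diophantine condition, and otherwise they cannot even recognize $0^*1^*$. Standard RoPE satisfies the condition because $\pi$ is not a Liouville number.

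## 1 Introduction

Large language models are built on the Transformer [VSP+17], whose attention mechanism treats its input as a multiset. Word order enters through a causal mask or a position embedding. Many current models use Rotary Position Embedding (RoPE) [SAL+24], which rotates queries and keys by angles proportional to their positions.

Circuit complexity gives the best-known limits on these models. Merrill and Sabharwal [MS23] placed log-precision Transformers in $\mathsf{TC}^0$, and Chiang [Chi25] extended the bound to polynomial precision. Chen, Li, Liang, Long, Shi and Song [CLL+24] extended it to RoPE. They deduced that RoPE-based Transformers cannot evaluate formulas unless $\mathsf{TC}^0=\mathsf{NC}^1$.

The aim of [CLL+24] was to learn whether RoPE adds expressive power. But two models inside $\mathsf{TC}^0$ may have very different power, and at constant precision periodic RoPE does add power [JSLC26]. This leaves the following question.

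> *When precision grows with the input length, is a Transformer with RoPE stronger than one without it, weaker, or equivalent?*

We answer it by simulating the architectures inside one another. Circuits compute sine and cosine by spending many gates on each position, whereas a Transformer of fixed size has only a constant number of operations per position. We therefore make the positions cooperate on a single trigonometric table. The converse is harder. An unmasked RoPE model sees an unordered set of points $e^{\mathrm ij\theta}$, and every point must find its own discrete logarithm $j$ in a constant number of layers.

Our contributions are as follows. Each holds at both logarithmic and polynomial precision.

- Every RoPE decoder is simulated by a decoder with no position embedding. Every RoPE encoder is simulated by an encoder whose only positional input is the integer $j$ (Theorem 4.6).
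- RoPE encoders simulate integer positions if and only if their frequencies are *resolving*, a Diophantine condition. For all other frequencies they fail on $0^*1^*$ (Theorem 5.4).
- Standard RoPE is resolving. The single frequency $1$ is as expressive as any finite set of frequencies, whether rotary or sinusoidal (Corollary 5.5).

**Roadmap.** Section 2 discusses related work, and Section 3 defines the model. Section 4 removes RoPE, one component at a time. Section 5 proves the converse and the matching hardness result. Sections 6 and 7 conclude and state the limitations. The lemmas are proved in the appendix.

## 2 Related Work

**Complexity and Transformers.** The bounds of [MS23, Chi25, CLL+24] simulate Transformers by circuits. Converses are known when the input is padded with polynomially many blank tokens [MS25a], and many architectural choices then become irrelevant [SMCS26]. Those results use the padding as workspace. Our simulations run on the original input.

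**Expressivity of position embeddings.** Causal models learn positional information without an embedding [HRP+22]. Kazemnejad et al. [KPR+23] give the closest earlier simulation. They obtain the reciprocal of the position by uniform attention and decode it with a sufficiently wide feed-forward network. This does not give RoPE at fixed size, since a fixed ReLU network has boundedly many linear pieces and $\cos(j\theta)$ keeps oscillating.

At constant precision, periodic RoPE corresponds to modular predicates [YCC25, JSLC26]. The regular languages recognized with conventional frequencies at finite precision are studied in [Rot27]. We treat growing precision, arbitrary real frequencies and arbitrary languages.

**Techniques.** We use several known devices:

- counting against a start token [WGY21];
- lookup by quadratic scores [BKLP24];
- approximating hard attention by scaled softmax [YSCA24];
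- dividing integers by attention [MS25b];
- composing tent maps [Tel16];
- barycentric interpolation [BT04].

Our lower bound is a continuity argument in the spirit of [Hah20]. The new constructions are those of Lemmas 4.2–4.5 and 5.3.

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 defines precision. Section 3.3 defines Transformers, and Section 3.4 gives a language for programming them.

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$. We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, $\{x\}$ for its fractional part, and $|\cdot|$ for the Euclidean norm. The imaginary unit is $\mathrm i$, and complex numbers are stored as pairs of reals. Let $\mathrm{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. All statements concern sufficiently large input lengths $n$.

### 3.2 Precision

**Definition 3.1 (Precision regimes).** In the *logarithmic regime*, a quantity is *moderate* if its absolute value is at most $n^c$ for some constant $c$. In the *polynomial regime*, the bound is $\exp(n^c)$. A positive quantity is *noticeable* if its reciprocal is moderate.

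We use real arithmetic with moderate weights and noticeable margins. By Lemma 3.7 below, rounding every operation to $O(\log n)$ or $\mathrm{poly}(n)$ bits, respectively, does not change the answer of such a model. A statement that names no regime holds in both.

### 3.3 Transformer Blocks

An input $w\in\Sigma^n$ occupies positions $1,\dots,n$, and position $0$ holds a start token. In an *encoder*, which is the unmasked case studied in [CLL+24], every position sees every position. In a *decoder*, position $i$ sees positions $0,\dots,i$. Let $N(x)=x/\sqrt{1+|x|^2}$, which is RMS normalization up to rescaling.

**Definition 3.2 (Attention layer).** A head consists of affine maps $Q,K:\mathbb R^d\to\mathbb R^{2h}$ and $V:\mathbb R^d\to\mathbb R^d$, and frequencies $\theta_1,\dots,\theta_h$. Let $R_m$ rotate the $l$-th coordinate plane by $m\theta_l$. The output of the head at position $i$ is
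$$\frac{\sum_j e^{s_{ij}}\,VN(x_j)}{\sum_j e^{s_{ij}}},\qquad s_{ij}=\langle QN(x_i),R_{j-i}KN(x_j)\rangle,$$
where $j$ ranges over the positions that $i$ sees. An attention layer adds the outputs of its heads to $x_i$.

**Definition 3.3 (MLP layer).** An MLP layer maps $x$ to
$$x+W_3\big(\sigma(W_1N(x))\odot W_2N(x)\big),$$
where the $W_l$ are affine. The activation $\sigma$ is fixed to be ReLU, GELU or SiLU.

**Definition 3.4 (Transformer).** A Transformer $T$ embeds each symbol in $\mathbb R^d$, applies a sequence of layers, and outputs a designated coordinate $T(w)$ at position $n$. Its dimensions, its numbers of heads and layers, and its frequencies do not depend on $n$. Its weights may depend on $n$ and must be moderate. We distinguish three types.

- $\mathsf{NoPE}$: all frequencies are $0$.
- $\mathsf{Index}$: all frequencies are $0$, and one coordinate of the embedding at position $j$ is $j$.
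- $\mathsf{RoPE}[\Theta]$: all frequencies lie in a finite nonempty set $\Theta\subset\mathbb R$. We do not assume that $0\in\Theta$.

The Transformer is *uniform* if each weight is a fixed real polynomial in rational powers of $n$ and, in the polynomial regime, in terms $\exp(\pm n^c)$. In particular, a Transformer with constant weights is uniform.

**Definition 3.5 (Recognition and simulation).** $T$ *recognizes* $L$ if there is a noticeable $\gamma$ such that $T(w)\ge\gamma$ for $w\in L$ and $T(w)\le-\gamma$ for $w\notin L$.

A class $\mathcal A$ *simulates* a class $\mathcal B$ if, for every $T\in\mathcal B$ and every noticeable $\varepsilon$, some $T'\in\mathcal A$ satisfies $|T'(w)-T(w)|\le\varepsilon$ for all $w\in\Sigma^n$. We also require $T'$ to be uniform when $T$ is.

Classes that simulate each other are *equivalent*. Equivalent classes recognize the same languages.

### 3.4 Attention Programs

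We call the numbers $e^{\mathrm ij\theta}$, for $\theta\in\Theta$, the *phases* of position $j$.

**Definition 3.6 (Program).** A program keeps a constant number of real registers $x_i$ at each position $i$. Initially they hold the indicators of the symbol, and possibly the index or the phases. The program executes a constant number of instructions of two kinds.

- A *local* instruction applies an affine map, a product, $\sigma$, ReLU, or $y\mapsto(\eta^2+|y|^2)^{-1/2}$ with $\eta$ noticeable.
- An *attention* instruction averages $v(x_i,x_j)$ over the visible $j$, with weights proportional to $e^{s(x_i,x_j)}$. Here $s$ and $v$ are polynomials of constant degree.

All coefficients are moderate.

**Lemma 3.7 (Programs and Transformers; proof in Appendix B).**

- Part 1. On moderate inputs, the registers of a program are moderate. They are Lipschitz in the inputs, in the maximum norm, with a moderate constant.
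- Part 2. A $\mathsf{NoPE}$, $\mathsf{Index}$ or $\mathsf{RoPE}[\Theta]$ Transformer is a program with no positional input, with the index, or with the phases, respectively.
- Part 3. $\mathsf{NoPE}$ Transformers simulate programs with no positional input, and $\mathsf{Index}$ Transformers simulate programs with the index. $\mathsf{RoPE}[\Theta]$ encoders simulate unmasked programs with the phases.

We say that a quantity *can be computed* if, for every noticeable $\varepsilon$, some program returns it within $\varepsilon$. Where the hypotheses of a subroutine fail, its result is unspecified. We clamp such results to a moderate range that does not depend on $\varepsilon$.

Subroutines compose by Part 1: fix the last program first, and then make the error of its inputs small compared with its Lipschitz constant. We may therefore treat computed quantities as exact. All coefficients introduced below can be taken of the uniform form.

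A set of positions is *marked* if a register holds its indicator.

**Lemma 3.8 (Basic subroutines; proof in Appendix B).** Let $J$ be marked, and let $J_i$ be the part of $J$ that $i$ sees. Let $s,v,c$ be polynomials in $(x_i,x_j)$ as in Definition 3.6.

- Part 1. If $|x|$ is noticeable, then $1/x$ and the sign of $x$ can be computed.
- Part 2 (Lookup). Suppose that $J_i\neq\emptyset$. Attention restricted to $J_i$ can be computed. For noticeable $\eta$, a program returns, within $\eta$, a convex combination of the values $v$ over those $j\in J_i$ whose cost $c$ is within $\eta$ of the minimum. Hence the minimum cost can be computed, and so can the value at a minimizer that wins by a noticeable gap.
- Part 3 (Sums). If $J\subseteq[n]$ and $\sum_{j\in J_i}e^s$ is moderate, then $\sum_{j\in J_i}e^sv$ can be computed.
- Part 4 (Keyed sums). If $J\subseteq[n]$, the sum of $v$ over those $j\in J_i$ whose key equals the query of $i$ can be computed. We require every other $j\in J_i$ to have $v=0$ or a key at noticeable distance from the query.

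## 4 Simulating RoPE-based Transformers

Section 4.1 builds a small workspace that supports prefix sums. Sections 4.2 and 4.3 use it to compute phases in the two regimes. Section 4.4 deals with the causal mask, and Section 4.5 assembles the simulation.

### 4.1 Computing Prefix Sums

**Definition 4.1 (Ruler).** A *ruler* is a marked, linearly ordered set $S\subseteq[n]$ with $|S|\ge n^{1/8}$, whose members can compute the prefix sums of any register along $S$. A *user* is a position that sees all of $S$.

In a decoder, the mask supplies prefix sums. In an encoder, we obtain them by assigning positions to all pairs of members of $S$.

**Lemma 4.2 (Prefix sums without a mask; proof in Appendix B).** In an encoder, suppose that each $j\in[n]$ holds a number $y_j$ and a common number $M\ge1$. Let $S\subseteq[n]$ be marked, and assume the following.

1. The numbers $y_j$ with $j\in S$ lie in $[0,M]$ and differ pairwise by at least $1$.
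2. Every point of $[0,2\cdot10^4M^3]$ is within $7$ of some $y_j$ with $j\in[n]$.

Then prefix sums along $S$, ordered by $y$, can be computed.

### 4.2 Approximating Trigonometric Functions

The next lemma moves the trigonometric step of [CLL+24] from the circuit into the Transformer. A prefix sum tabulates the arctangent, and a lookup inverts it.

**Lemma 4.3 (Trigonometric functions from a ruler; proof in Appendix A).** Suppose that a ruler is given, and fix constants $c$ and $k$.

- Part 1. A user holding $x$ with $|x|\le n^c$ can compute $\|x\|$. It can compute $\{x\}$ if $\|x\|$ is noticeable.
- Part 2. A user holding such an $x$ can approximate $e^{\mathrm ix}$ within $n^{-k}$. A user holding $z$ with $|z|=1$ and $|\mathrm{Im}\,z|$ noticeable can approximate $\arg z\in(-\pi,\pi)$ within $n^{-k}$.

All users do this simultaneously, each on its own argument.

### 4.3 Computing Phases at Polynomial Precision

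Part 2 above gives $O(\log n)$ correct bits. The polynomial regime needs more. For it we write a power of $e^{\mathrm i\theta}$ as a combination of real exponentials, which softmax provides.

**Lemma 4.4 (Accurate phases; proof in Appendix B).** Work in the polynomial regime. Suppose that every position holds its index and that $\{j\in[n]:j^4\le n\}$ is a ruler. For fixed $\theta$, a position that holds an integer $t\in[0,n]$ and sees all $j\le n/2$ can compute $e^{\mathrm it\theta}$.

### 4.4 Computing a Decoder in Its Second Half

Early positions of a decoder cannot see the ruler, yet the output may depend sensitively on their phases. We therefore move the whole computation to the second half of the input.

**Lemma 4.5 (Folding; proof in Appendix B).** Let $P$ be a decoder program whose initial registers at position $t$ are the symbol indicators and a moderate vector $f(t)$. Suppose that, in a decoder, every position holds its symbol and its index. Suppose also that every position $i\ge n/2$ can compute $f(t)$ from an integer $t\in[0,n]$. Then position $n$ can compute the output of $P$.

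### 4.5 Main Result: RoPE Can Be Removed

**Theorem 4.6 (Removing RoPE).** For every $\Theta$, in both regimes:

1. $\mathsf{Index}$ encoders simulate $\mathsf{RoPE}[\Theta]$ encoders.
2. $\mathsf{NoPE}$ decoders simulate $\mathsf{RoPE}[\Theta]$ decoders.

*Proof.* By Lemma 3.7, the given Transformer is a program $P$ with phases. It suffices to compute its output by a program of the target type. Let $S=\{j\in[n]:j^4\le n\}$, which is marked on $[n]$ by $\mathrm{clip}(n+1-j^4)$.

In an encoder, Lemma 4.2 with $y_j=j$ and $M=n^{1/4}$ makes $S$ a ruler, and every position is a user. The phases can be computed by Lemma 4.3 in the logarithmic regime and by Lemma 4.4 in the polynomial regime. We then run $P$.

In a decoder, averaging the indicator of the start token gives $1/(i+1)$, and hence the index $i$. The set $S$ is a ruler by Part 3 of Lemma 3.8. Lemma 4.3 or 4.4 lets each position $i\ge n/2$ compute the phases of any $t\le n$. Lemma 4.5 completes the proof. ∎

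The argument also covers rotary schemes whose angles depend on the input.

**Corollary 4.7 (Input-dependent angles).** In the logarithmic regime, Theorem 4.6 still holds if the angle of each plane at position $j$ is any register computed by a program. In a decoder, for example, it may be a running sum of affine functions of the hidden states.

*Proof.* Such a model is a program with sine and cosine as additional local instructions. These are Lipschitz, and users can execute them by Lemma 4.3. In both simulations, all local instructions of $P$ are executed by users. ∎

## 5 Universality and Hardness

We now ask whether RoPE encoders attain the upper bound of Theorem 4.6. Section 5.1 states the condition on the frequencies. Section 5.2 recovers positions from phases, and Section 5.3 gives the dichotomy.

### 5.1 Resolving Frequencies

**Definition 5.1 (Resolving set).** The set $\Theta$ is *resolving* if the following quantity is noticeable:
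$$\Delta_\Theta(n)=\min_{q\in[n]}\ \max_{\theta\in\Theta}\ \Big\|\frac{q\theta}{2\pi}\Big\|.$$

In the logarithmic regime, $\{\theta\}$ is resolving exactly when $\theta/2\pi$ is neither rational nor a Liouville number.

**Fact 5.2 (Mahler [Mah53]).** For all integers $a$ and $b\ge2$, we have $|\pi-a/b|>b^{-42}$.

### 5.2 Position Recovery Problem

A resolving set keeps the phases of different positions noticeably apart. This determines the positions, but gives no algorithm for finding them. The next lemma supplies one of constant size.

**Lemma 5.3 (Discrete logarithms on the circle; proof in Appendix C).** If $\Theta$ is resolving, then in an unmasked program with the phases every position can compute its index.

The proof finds the position $q$ whose phase returns closest to $1$. This position identifies a nearly evenly spaced set of phases, which Lemma 4.2 turns into a ruler. Multiplying every angle by $q$ then replaces the original rotation by one so slow that it does not complete a turn within the input.

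### 5.3 Dichotomy Results

**Theorem 5.4 (Dichotomy for RoPE encoders).** In either regime, the following statements are equivalent.

1. $\Theta$ is resolving.
2. $\mathsf{RoPE}[\Theta]$ encoders are equivalent to $\mathsf{Index}$ encoders.
3. Some $\mathsf{RoPE}[\Theta]$ encoder recognizes $0^*1^*$.

*Proof.* (1)⇒(2). One simulation is Theorem 4.6. For the other, compute the index by Lemma 5.3, run the given $\mathsf{Index}$ encoder as a program, and apply Lemma 3.7.

(2)⇒(3). With the index, compute the number $m$ of zeros and the sum of their positions. This sum equals $m(m+1)/2$ on $0^*1^*$, and is larger by at least $1$ on every other word.

(3)⇒(1). Consider inputs of length $n+2$. Let $\gamma$ be the margin of the encoder, and let $\Lambda$ be its Lipschitz constant as a program with phases. Let $q\in[n]$ attain $\Delta_\Theta(n)$. The word $w=01^{n+1}$ is accepted. The word $w'$ obtained by exchanging its symbols at positions $1$ and $q+1$ is rejected.

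The output of an unmasked program is unchanged if we exchange all initial registers of these two positions. After this exchange, the registers for $w'$ differ from those for $w$ only in the phases, and by at most $2\pi\Delta_\Theta(n)$. Thus $2\gamma\le2\pi\Lambda\Delta_\Theta(n)$, so $\Delta_\Theta(n)$ is noticeable. ∎

The standard schedule $\theta_l=b^{-2(l-1)/d}$ of [SAL+24] contains the frequency $1$, whatever the base $b$.

**Corollary 5.5 (Standard RoPE).** Let $1\in\Theta$. In both regimes, $\mathsf{RoPE}[\Theta]$ encoders are equivalent to $\mathsf{Index}$ encoders. They simulate all encoders with rotary or additive sinusoidal embeddings, for any finite set of frequencies. In the polynomial regime they also simulate all RoPE decoders.

*Proof.* For $p\ge1$, Fact 5.2 gives
$$\Big|\frac q{2\pi}-p\Big|=\frac{2p}{2\pi}\Big|\frac q{2p}-\pi\Big|>\frac{(2p)^{-41}}{2\pi}.$$
Hence $\|q/2\pi\|=\Omega(q^{-41})$, and Theorem 5.4 applies. Rotary and sinusoidal encoders are programs with phases, and the proof of Theorem 4.6 simulates all such programs using the index.

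In the polynomial regime, Part 3 of Lemma 3.8 with $J=\{1\}$ computes $e^x$ for $|x|\le\mathrm{poly}(n)$. We can therefore subtract $e^{n^cj}\cdot e^{-n^c(i+1/2)}$ from an attention score. This term is at most $e^{-n^c/2}$ for $j\le i$ and at least $e^{n^c/2}$ for $j>i$. For large $c$, it implements the causal mask to any noticeable accuracy. ∎

## 6 Conclusion

For Transformers of fixed size at logarithmic or polynomial precision, RoPE adds no expressive power to a causal mask or to the integer position. Without a mask, it matches the integer position exactly when its frequencies are resolving, and is strictly weaker otherwise.

One consequence concerns the hardness results of [CLL+24]. To prove unconditionally that RoPE decoders in our model cannot evaluate formulas, it now suffices to treat decoders with no position embedding.

## 7 Discussion

Our simulations increase depth and width by amounts independent of $n$. They use weights that grow with $n$, even when the original weights are constant. They therefore say nothing about ease of training or about length generalization with fixed weights, and they are consistent with the separations known at constant precision.

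Our model differs from that of [CLL+24] in several respects. It has a start token, residual connections and specified MLP blocks. Its width is constant, whereas they allow $d=O(n)$. It also excludes computations whose answers depend on rounding errors. Whether Corollary 4.7 extends to polynomial precision remains open, as does the removal of a causal mask at logarithmic precision.

# Appendix

## A Proof of Lemma 4.3

By a prefix sum, each member of $S$ computes its rank $a$. Each user computes $R=|S|$.

**Part 1.** For $x\in[1,R]$, the minimum of $(x-a)^2$ over the ranks $a$ is $\|x\|^2$. A lookup computes this minimum even when there are ties. Since $\|x+\frac12\|=\frac12-\|x\|$, we have
$$\|x\|=\|x\|^2-\|x+\tfrac12\|^2+\tfrac14 .$$
Applying this identity to $Ru+1$ computes $\|Ru\|$ for every $u\in[0,\frac12]$.

Now let $|x|\le n^c$, and choose a constant $m$ with $n^{m/8}\ge2n^c$. Put $u_0=|x|/R^m\le\frac12$ and $u_{l+1}=\|Ru_l\|$. Since $R$ is an integer, $u_l=\|R^lu_0\|$ for all $l$. Thus $u_m=\|x\|$.

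For the fractional part, let $g=\|x+\frac14\|-\|x-\frac14\|$. Then $|g|$ is twice the distance from $x$ to $\frac12\mathbb Z$, and $g>0$ exactly when $0<\{x\}<\frac12$. For $x\notin\mathbb Z$ this gives
$$\{x\}=\tfrac12-\mathrm{sign}(g)\,(\tfrac12-\|x\|).$$
Replace the sign by $\mathrm{clip}(\Lambda g)-\mathrm{clip}(-\Lambda g)$, with $\Lambda$ large and moderate. Since $\|x\|$ is noticeable, this matters only within $1/(2\Lambda)$ of $\frac12+\mathbb Z$. There the error is at most $1/(2\Lambda)$.

**Part 2.** Let $H=n^{1/8}\le R$, and let $m$ be a large constant. Define
$$t_a=\min(a/H,1),\qquad \psi_a=4\arctan t_a,\qquad w_a=\Big(\frac{1+\mathrm it_a}{1-\mathrm it_a}\Big)^2=e^{\mathrm i\psi_a}.$$
The member of rank $a$ computes $w_a$ locally. It also approximates
$$\psi_a-\psi_{a-1}=4\arctan\frac{t_a-t_{a-1}}{1+t_at_{a-1}}$$
by the Taylor polynomial of degree $m$. The argument is at most $1/H$, and it is nonzero for at most $H+1$ ranks. A prefix sum therefore gives $\psi_a$ within $O(H^{-m})$. Every point of $[0,\pi]$ is within $4/H$ of some $\psi_a$.

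Given $\psi\in[0,\pi]$, a user performs a lookup with tolerance $H^{-m}$. The cost is $(\psi-\psi_a)^2$ and the value is
$$\mathrm{Re}\Big(w_a\sum_{l\le m}\frac{(\mathrm i(\psi-\psi_a))^l}{l!}\Big).$$
Every near-minimizer has $|\psi-\psi_a|=O(1/H)$, so its value is $\cos\psi+O(H^{-m})$. The same holds for any convex combination of these values. For general $x$, use Part 1 with $\cos x=\cos(2\pi\|x/2\pi\|)$ and $\sin x=\cos(x-\pi/2)$.

Given $z$, put $z'=\mathrm{Re}\,z+\mathrm i|\mathrm{Im}\,z|$. Use the cost $|z'-w_a|^2$ and the value $\psi_a+A_m(\mathrm{Im}(z'\overline{w_a}))$, where $A_m$ is the degree-$m$ Taylor polynomial of $\arcsin$. Both $\arg z'$ and $\psi_a$ lie in $[0,\pi]$, so every near-minimizer has value $\arg z'+O(H^{-m})$. Multiply by the sign of $\mathrm{Im}\,z$. Taking $m>8k+2$ finishes the proof. ∎

## B Missing Proofs in Sections 3 and 4

### Proof of Lemma 3.7

**Part 1.** Each local instruction has moderate values and a moderate Lipschitz constant on a moderate domain. Suppose that the scores of a softmax average change by at most $\varepsilon_1$ and its values by at most $\varepsilon_2$. Then the average changes by at most $2\varepsilon_1\max|v|+\varepsilon_2$. Moderate bounds are preserved under a constant number of compositions.

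**Part 2.** Normalization and MLP layers consist of local instructions. For rotary attention, use
$$\langle q,R_{j-i}k\rangle=\langle R_iq,R_jk\rangle,$$
whose right side is a polynomial in the registers and the phases.

**Part 3.** Each instruction writes to fresh coordinates, initially zero. By Part 1, it suffices to implement a single instruction on moderate states to any noticeable accuracy.

We first bypass normalization. Use a bias to put a large moderate number $\Lambda$ in a spare coordinate. On the other coordinates, $\Lambda N(x,\Lambda)$ differs from $x$ by at most $|x|(1+|x|^2)/\Lambda^2$. The next layer can thus read $x$ as accurately as needed. A further bias removes $\Lambda$ again.

All three activations satisfy $\sigma(t)-\sigma(-t)=t$, so MLP layers give affine maps, products and $\sigma$. They give ReLU because $\sigma(\Lambda t)/\Lambda=\mathrm{ReLU}(t)+O(1/\Lambda)$.

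For the last local instruction, write $\Lambda y$ and $\Lambda\eta$ to fresh coordinates. Normalization now sends a coordinate holding $1$ to
$$\big(1+|x|^2+\Lambda^2(\eta^2+|y|^2)\big)^{-1/2},$$
where $x$ is the rest of the state. For large moderate $\Lambda$, multiplying this by $\Lambda$ gives the required value.

For attention, expand $s$ and $v$ as sums of products $f(x_i)g(x_j)$, and compute the factors locally. One unrotated head averages the factors $g$ of $v$, and local instructions finish the computation. This proves the claims for $\mathsf{NoPE}$ and $\mathsf{Index}$.

In a RoPE encoder, take a plane of frequency $\theta$, a constant query, and a key that vanishes except at the start token. We can make the score of the start token $\eta\cos(i\theta)$ and all other scores $0$. The attention weight of the start token is then
$$\frac1{n+1}+\frac{n\,\eta\cos(i\theta)}{(n+1)^2}+O(\eta^2).$$
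For small noticeable $\eta$, an affine map recovers $\cos(i\theta)$. The sine is obtained in the same way, so all phases are available. To obtain an unrotated head, supply $R_{-i}q$ and $R_{-j}k$ as query and key. This works whichever frequencies of $\Theta$ its planes carry. ∎

### Proof of Lemma 3.8

Let $\Lambda$ be large and moderate.

**Part 1.** Use $x/(\Lambda^{-2}+x^2)$ and $\mathrm{clip}(\Lambda x)-\mathrm{clip}(-\Lambda x)$.

**Part 2.** To restrict attention, subtract a sufficiently large moderate number from the scores outside $J$. For a lookup, use the score $-\Lambda c$. Positions whose cost exceeds the minimum by more than $\eta$ have total weight at most $(n+1)e^{-\Lambda\eta}$.

**Part 3.** Let $Z=\sum e^s$ and $U=\sum e^sv$. Attend to $J_i\cup\{0\}$, giving the start token score $0$. This yields $1/(1+Z)$ and $U/(1+Z)$. The first number is noticeable, so we can divide.

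**Part 4.** Apply Part 3 with $s=-\Lambda|\text{key}-\text{query}|^2$. ∎

### Proof of Lemma 4.2

Identify $S$ with $C=\{y_j:j\in S\}$, and let $(v_b)_{b\in C}$ be the register to be summed. Put $K=100M$.

Each position $k\in[n]$ reads $y_k$ as a pair of digits from $C$. It looks up the element $a_k$ nearest to $y_k/K^2$, together with the squared distance $d_k$. It then looks up the element $b_k$ nearest to $(y_k-K^2a_k)/K$, together with $v_{b_k}$ and the squared distance $d'_k$. It sets
$$\omega_k=\mathrm{ReLU}(1-16d_k)\,\mathrm{ReLU}(1-16d'_k).$$
The two minima can always be computed. If $\omega_k>0$, both lookups win by a gap of at least $\frac12$, so $(a_k,b_k)\in C^2$ and the retrieved value is correct. If $\omega_k=0$, the retrieved data may be unspecified, but they will be multiplied by zero.

Every pair $(a,b)\in C^2$ occurs with substantial weight. Indeed, assumption 2 gives a position $k$ with $|y_k-K^2a-Kb|\le7$. Its two distances are at most $(KM+7)/K^2<0.02$ and $7/K\le0.07$. Hence $(a_k,b_k)=(a,b)$ and $\omega_k\ge\frac12$.

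A keyed sum gives each $k$ with $\omega_k>0$ the total weight $\Omega_k\ge\frac12$ of the positions that hold its pair. A second keyed sum gives each $a\in C$ the number
$$\sum_{k:\,a_k=a}\frac{\omega_k}{\max(\Omega_k,\frac12)}\,\mathrm{clip}(a_k-b_k+1)\,v_{b_k}.$$
The normalized weights of each pair sum to $1$. On $C^2$, the factor $\mathrm{clip}(a-b+1)$ is the indicator of $b\le a$. The sum is therefore $\sum_{b\le a}v_b$. ∎

### Proof of Lemma 4.4

Let $D=\lfloor n^{1/4}\rfloor$ be the size of the ruler. Let $\tau=\exp(-n^c)$, where the constant $c$ controls the accuracy. Part 3 of Lemma 3.8 with $J=\{1\}$ lets every position in $[n]$ compute $e^x$ for $|x|\le\mathrm{poly}(n)$.

**An identity for small powers.** For $k\in[D]$, put $b_k=\prod_{l\in[D]\setminus\{k\}}(\tau^k-\tau^l)^{-1}$. For $|\zeta|=1$ and an integer $0\le u<D$, partial fractions give
$$F_u:=\sum_{k\in[D]}\frac{b_k}{\zeta-\tau^k}\,\tau^{uk}=\frac{\zeta^u}{\prod_{l\in[D]}(\zeta-\tau^l)}.$$
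Thus $\zeta^u=F_u/F_0$ and $|F_0|=1+O(\tau)$.

Suppose that the $k$-th member of a marked block of $D$ positions stores $k$ and $b_k/(\zeta-\tau^k)$. Then any position that sees the block and holds $u$ can compute $F_u$, as a sum with score $-n^cuk\le0$.

**Computing the coefficients.** Separating the factors with $l<k$ from those with $l>k$ gives
$$b_k=(-1)^{k-1}\,\tau^{-k(D-k)-k(k-1)/2}\exp(G_{k-1}+G_{D-k}),$$
where
$$G_h=-\sum_{l=1}^h\log(1-\tau^l)=\sum_{m\ge1}\frac{\tau^m}{m(1-\tau^m)}\,(1-\tau^{mh}).$$
Each position $m\in[n]$ with $m^2\le n$ stores $\tau^m/(m(1-\tau^m))$. A position that sees all of these evaluates the truncated series by two sums, with scores $0$ and $-n^cmh$.

At least $D^2$ terms are kept, so the truncation error is $O(\tau^{D^2+1})$. Since $|b_k|=O(\tau^{-D^2})$, the resulting error in $b_k$ is $O(\tau)$. The error in $\zeta^u$ is then $O(D\tau)$, which is below any given noticeable bound for large $c$. The sign $(-1)^{k-1}=4\|k/2\|-1$ comes from Part 1 of Lemma 4.3.

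**Large powers.** For $\nu=0,\dots,4$, use the block $\{2D^2+\nu D+k:k\in[D]\}$ with $\zeta_\nu=e^{\mathrm i\theta(D-1)^\nu}$. These blocks lie between $\sqrt n$ and $n/2$. They can be marked, because all positions beyond the ruler know $D$.

The number $\zeta_0$ is a constant. Block $\nu+1$ computes $\zeta_{\nu+1}=\zeta_\nu^{D-1}$ from block $\nu$. Each block has its own constant $c$, chosen by the composition rule of Section 3.4.

Since $(D-1)^5>n$, we can write $t=\sum_{\nu\le4}u_\nu(D-1)^\nu$ with digits $0\le u_\nu<D-1$. The digits can be computed by Part 1 of Lemma 4.3, because $\lfloor t/m\rfloor=x-\{x\}$ for $x=(t+\frac12)/m$ and any integer $m\geq1$, and $\|x\|\ge1/(2m)$. Finally, $e^{\mathrm it\theta}=\prod_\nu\zeta_\nu^{u_\nu}$. ∎

### Proof of Lemma 4.5

Give each position $i$ three slots. Slot $e\in\{0,1,2\}$ represents position $t=2i-n-e$ of $P$, and is marked *valid* if $t\ge0$. A valid slot has $i\ge n/2$ and $t\le i$. Position $i$ can therefore look up the symbol at $t$ and compute $f(t)$.

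Local instructions are applied to slots $0$ and $1$ separately. Before each attention instruction, slot $2$ is copied from slot $0$ of position $i-1$ by a lookup.

Consider a valid slot $e\in\{0,1\}$ at $i$, representing $t$. Let $J$ be the set of valid slots numbered $e$ at positions up to $i$, and let $J'$ be the corresponding set for $e+1$. These represent $t,t-2,\dots$ and $t-1,t-3,\dots$, respectively. Together they represent exactly the positions that $t$ sees. It remains to merge two softmax averages whose scores may be large.

Restricted attention computes the softmax mean $\bar s$ of the scores on $J$. The difference $\log\sum_Je^s-\bar s$ is the entropy of the softmax weights, so it lies in $[0,\log n]$. Compute $\bar s'$ for $J'$ in the same way. The set $J'$ is empty only when $t=0$, and in that case we put $\bar s'=\bar s$.

Let $\mu=\max(\bar s,\bar s')$. The two sums
$$Z=\sum_Je^{s-\mu},\qquad Z'=\sum_{J'}e^{s-\mu}$$
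are each at most $n$, and $Z+Z'\ge1$. Part 3 of Lemma 3.8 computes them, along with the corresponding sums $U$ and $U'$ weighted by $v$. The result of the instruction is $(U+U')/(Z+Z')$.

At the end, slot $0$ of position $n$ holds the output of $P$. ∎

## C Proof of Lemma 5.3

The program below depends on a constant number of guesses, each taken from a fixed finite set. Steps 1–4 show that for every $n$ some choice of guesses computes the index. Step 5 runs all choices and checks their results. This keeps the construction uniform.

**Step 1: choosing one frequency.** For each $\theta\in\Theta$, let $j_\theta\in[2n]$ minimize $\|j\theta/2\pi\|$. The product of the $j_\theta$ is at most $n'=(2n)^{|\Theta|}$. Using this product in Definition 5.1 gives
$$\Delta_\Theta(n')\le n'\max_\theta\|j_\theta\theta/2\pi\|.$$
Hence there is a moderate $B$ such that, for every $n$, some $\alpha=\pm\theta/2\pi$ with $\theta\in\Theta$ satisfies
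$$\|j\alpha\|\ge1/B\quad\text{for all }j\in[2n].\tag{1}$$
We guess this $\alpha$. Put $\varphi_j=\{j\alpha\}$ and $z_j=e^{2\pi\mathrm ij\alpha}$. Position $j$ holds $z_j$, and $z_1$ is a constant of the program. By (1), $|\mathrm{Im}\,z_j|\ge2/B$ for $j\in[n]$.

Let $q\in[n]$ minimize $\|q\alpha\|$. By Dirichlet's approximation theorem, the sign of $\alpha$ can be chosen so that
$$q\alpha=p+\delta,\qquad p\in\mathbb Z,\qquad 1/B\le\delta\le1/(n+1).$$
Minimality implies $\gcd(p,q)=1$. Since $0<j\delta<1$ for $j\in[n]$, we have
$$q\varphi_j=(jp\bmod q)+j\delta.\tag{2}$$

**Step 2: finding the closest return.** For distinct $j,k\in[n]$, inequality (1) gives
$$|\mathrm{Re}\,z_j-\mathrm{Re}\,z_k|=2\,|\sin\pi(j+k)\alpha|\,|\sin\pi(j-k)\alpha|\ge8/B^2.$$
A lookup over $[n]$ with cost $-\mathrm{Re}\,z_j$ therefore gives $z_q$ to every position.

Suppose that all positions know $z_m$ for some $m\in[n]$. For $j\in[n]$, we have $j\le m$ exactly when $z_mz_1\overline{z_j}=z_k$ for some $k\in[n]$. By (1), there is at most one such $k$, and all other $z_k$ are at noticeable distance. A keyed sum thus marks $[m]$, and a further sum computes the integer $m$. Applying this to $z_q$, we mark $[q]$ and compute $q$.

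**Step 3: building a ruler.** We find a marked set $J$ and a scale $\lambda\le n^{-1/2}$ with two properties.

- (a) The points $\varphi_j$ with $j\in J$ are at least $\lambda/2$ apart on the circle $\mathbb R/\mathbb Z$.
- (b) Every point of $[0,\sqrt n\,\lambda]$ is within $\lambda$ of one of them.

Guess whether $q\ge\sqrt n$.

If $q\ge\sqrt n$, take $J=[q]$ and $\lambda=1/q$. By (2), each interval $(a/q,(a+1)/q)$ with $0\le a<q$ contains one of the points, which gives (b). For $0<j<q$, equation (2) gives $\|j\alpha\|\ge1/q-\delta$, and minimality gives $\|j\alpha\|\ge\delta$. Hence $\|j\alpha\|\ge1/(2q)$, which gives (a).

If $q<\sqrt n$, take $J=[n]$ and $\lambda=\delta$. Minimality gives (a). The points $\varphi_{tq}=t\delta$ for $1\le t\le\sqrt n$ give (b).

In both cases we can compute a number $\tilde\lambda=(1+o(1))\lambda$, namely $1/q$ or $\mathrm{Im}\,z_q/2\pi$. Put
$$y_j=\mathrm{Im}\,z_j/\tilde\lambda,\qquad J^+=\{j\in J:\mathrm{Re}\,z_j>0\}.$$
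If $j\in J^+$ and $|y_j|=O(n^{3/7})$, then $z_j$ lies on an arc of length $o(1)$ around $1$. On this arc, the derivative of $y$ with respect to $\varphi$ is $(2\pi+o(1))/\lambda$. By (a), these values $y_j$ differ pairwise by at least $3$. By (b), every nonnegative $y=O(n^{3/7})$ is within $7$ of one of them.

By this separation, one of $n^{1/7}$ and $n^{1/7}+1$ is at distance at least $\frac12$ from every $y_j$ with $j\in J^+$. Guess it, and call it $M$. Let
$$S=\{j\in J^+:0<y_j<M\}.$$
The indicator of $S$ is the product of four factors: the indicator of $J$, the indicator of $y_j>0$, $\mathrm{clip}(2(M-y_j))$ and $\mathrm{clip}(2\,\mathrm{Re}\,z_j)$. Here we use that $|y_j|$ is noticeable, and that $|\mathrm{Re}\,z_j|>\frac12$ when $0<y_j<M$.

We have $|S|\ge M/20\ge n^{1/8}$, and both assumptions of Lemma 4.2 hold. Thus $S$ is a ruler, and every position is a user.

**Step 4: slowing the rotation.** By Lemma 4.3, each $j\in[n]$ obtains $\varphi_j$ modulo $1$, and also $\delta$, within any fixed inverse power of $n$.

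Suppose that an integer $r\in[n]$ and a number $\beta\ge n^{-3}$ satisfy $r\alpha\equiv\beta\pmod1$. For every $j\in[n]$ with $(j-\frac12)\beta\le1-1/(4n)$, we have
$$j=\frac12+\frac{\{r\varphi_j-\beta/2\}}{\beta}.\tag{3}$$
The argument of the fractional part is at distance at least $n^{-3}/2$ from $\mathbb Z$. So if $r$ is known, sufficiently small inverse-polynomial errors in $\varphi_j$ and $\beta$ give $j$ within $o(1)$. Guess whether $\delta\ge n^{-3}$.

If $\delta\ge n^{-3}$, then (3) applies to every $j\in[n]$ with $r=q$ and $\beta=\delta$.

If $\delta<n^{-3}$, then by (2) each $\varphi_j$ is within $n^{-2}/q$ of $(jp\bmod q)/q$. Let $r\in[q]$ satisfy $rp\equiv1\pmod q$. It is the member of $[q]$ whose phase is nearest to $e^{2\pi\mathrm i/q}$, by an inverse-polynomial gap. We approximate that point by Lemma 4.3, look up $z_r$, and compute $r$ as in Step 2. Put $\beta=(1+r\delta)/q$. Then $r\alpha\equiv\beta\pmod 1$ and
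$$(q-\tfrac12)\beta\le\Big(1-\frac1{2q}\Big)(1+n^{-2})\le1-\frac1{4n}.$$
Hence (3) applies to every $j\in[q]$.

Still in the case $\delta<n^{-3}$, write a general $j\in[n]$ as $j_0+tq$ with $j_0\in[q]$. The position $j_0$ is the member of $[q]$ whose phase is nearest to $z_j$, again by an inverse-polynomial gap. A lookup retrieves $z_{j_0}$ and the estimate of $j_0$. Moreover,
$$q\,\frac{\mathrm{Im}(z_j\overline{z_{j_0}})}{\mathrm{Im}\,z_q}=q\,\frac{\sin2\pi t\delta}{\sin2\pi\delta}=tq+O(qt^3\delta^2)=tq+O(n^{-3}).$$
The denominator is noticeable, so this quotient can be computed. Adding the estimate of $j_0$ gives an estimate of $j$.

In either case, position $j$ now holds a number $u$ with $|u-j|<\frac14$. Then
$$j=u+\tfrac14-\|u+\tfrac14\|.$$
By Part 1 of Lemma 4.3, this gives $j$ to any noticeable accuracy in either regime.

**Step 5: checking the guesses.** Fix a noticeable $\varepsilon$. Run the program for every choice $g$ of guesses, with parameters that give error at most $\varepsilon/(4n)$ for a correct choice. Let $u^g_j$ be the result at position $j$, clamped to $[0,n]$, and put $u^g_0=0$.

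Since $\Theta$ is resolving, the full phase vectors of positions $0,\dots,n$ are noticeably apart. Each $j\in[n]$ multiplies its phases by the constants $e^{-\mathrm i\theta}$ and looks up $u^g_{j-1}$. A sum then gives
$$E_g=\sum_{j\in[n]}|u^g_j-u^g_{j-1}-1|.$$
By telescoping, $|u^g_j-j|\le E_g$ for all $j$.

Let $\omega_g=\mathrm{ReLU}(1-E_g/\varepsilon)$. A correct choice has $E_g\le\varepsilon/2$, and so $\omega_g\ge\frac12$. Every choice with $\omega_g>0$ is accurate within $\varepsilon$ at all positions. Therefore
$$\frac{\sum_g\omega_gu^g_j}{\sum_g\omega_g}$$
can be computed, and it is within $\varepsilon$ of $j$. ∎
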